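\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Endpoint Proof of the Gradient Formulas\\ for Finite-Nudge Equilibrium Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the two formulas of Litman for the gradient of the free-energy gap between the nudged and free phases of a thermal network. The first formula is a contrast of two expectations, and the second is an integral of a covariance over the nudging strength. The argument rests on the monotonicity of each Boltzmann weight in the nudge. This lets one application of Fubini's theorem replace the four exchanges of a derivative with an integral in the original proof of the second formula. As a result, regularity is needed only in the free and nudged phases, and no moment condition is placed on the loss. An explicit model satisfies both formulas although none of its intermediate free energies is differentiable. The simplification lies entirely in the second formula: the first has a classical one-line proof, which we reproduce and do not improve.
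\end{abstract}

\section{Introduction}

A physical or biological network that learns by gradient descent must obtain its gradients from quantities it can measure locally. Energy based models do this by comparing two equilibria, one reached freely and one reached under the influence of a target. The Boltzmann machine \citep{ackley1985}, Contrastive Hebbian Learning \citep{movellan1991} and Equilibrium Propagation (EP) \citep{scellier2017} all follow this pattern.

EP was first justified for an infinitesimal nudge. For deterministic networks, \citet{scellier2023} showed that a finite nudge gives the exact gradient of a surrogate objective. Thermal networks were treated by \citet[Appendix~C]{scellier2017} and by \citet{massar2025}, who expressed the response to a small nudge as a covariance. \citet{litman2025} took as objective the difference $J$ between the nudged and free Helmholtz free energies. The main theorems of that paper, numbered 3.1 and 3.4 there, write $\grad_\theta J$ as an expectation contrast and as an integrated covariance.

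The contrast formula is the classical rule for differentiating a free energy \citep{gibbs1902}, used twice. We know of two routes to the covariance formula. Litman writes $J$ as a thermodynamic integral \citep{kirkwood1935} and differentiates the integrand in the parameters by the log-derivative trick, as \citet{masrani2019} do in variational inference. The shorter route differentiates a Gibbs average in the nudge and integrates the result. That derivative is computed at zero nudge by \citet[Section~IV\,A]{massar2025}, and the integrated identity is proved for bounded functions on a finite measure space by \citet[Lemma~2.6]{atchade2011}. Each route passes a mixed second derivative of the Boltzmann weight through the integral over states, at every intermediate nudge. For unbounded energies and losses, this step has to be assumed or justified separately.

This paper follows the shorter route, whose algebra is not ours, and removes the need for that assumption. The weight of a fixed state is monotone in the nudge, so its total variation is the gap between its two endpoint values. This single equality supplies all the integrability that the proof requires. Using Fubini's theorem in place of the Leibniz rule is itself a standard device \citep[see][]{talvila2001}. Our point is that here its hypothesis holds automatically once the two expectations in the contrast formula exist.

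Section~\ref{sec:setting} fixes the model and the assumptions, and Section~\ref{sec:gradients} contains the whole proof. Section~\ref{sec:comparison} compares it with the earlier arguments, with the help of an example worked out in Appendix~\ref{app:example}. We do not revisit the zero-temperature and variational results of \citet{litman2025}.

\section{The Thermal Setting for Contrastive Learning}\label{sec:setting}

We keep the model and, as far as possible, the notation of \citet{litman2025}.

\subsection{From Boltzmann Weights to Gibbs Averages}

States $s$ range over a measure space $(\cS,\mathrm{d}s)$, and parameters $\theta$ over an open set $\Theta\subseteq\R^p$. The temperature $T>0$ is fixed.

\begin{definition}[Energy, Loss, and Weight]
The energy $E(\theta,s)\in\R$ is measurable in $s$ and differentiable in $\theta$, with gradient $g=\grad_\theta E$. The loss $\ell(s)\in\R$ is measurable. At nudging strength $\beta\in[0,1]$, the state $s$ has weight
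\begin{align}
w_\beta(s)=\exp\left(-\frac{E(\theta,s)+\beta\ell(s)}{T}\right).
\end{align}
\end{definition}

\begin{definition}[Gibbs Averages]
For a scalar or vector function $h$ on $\cS$, put
\begin{align}
N_h(\beta)=\int_\cS h\,w_\beta\dd s,\qquad Z_\beta=N_1(\beta),\qquad \E_\beta[h]=\frac{N_h(\beta)}{Z_\beta},
\end{align}
whenever the integrals converge absolutely. Thus $\E_\beta$ is expectation under the Gibbs density $\rho_\beta=w_\beta/Z_\beta$. We write $\Cov_\beta[\ell,h]=\E_\beta[\ell h]-\E_\beta[\ell]\,\E_\beta[h]$.
\end{definition}

\subsection{The Free Energy and the Contrastive Objective}

\begin{definition}[Contrastive Objective]
The free energy and the objective are
\begin{align}
A(\theta,\beta)=-T\log Z_\beta(\theta),\qquad J(\theta)=A(\theta,1)-A(\theta,0).
\end{align}
\end{definition}

\subsection{Regularity Conditions}

Fix $\theta$. We make two assumptions, \emph{for $\beta=0$ and $\beta=1$ only}.

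\paragraph{(R1) Normalizability.} We have $0<Z_\beta<\infty$ in a neighborhood of $\theta$.

\paragraph{(R2) Leibniz Rule at the Endpoints.} At $\theta$, the function $\grad_\theta w_\beta$ is integrable, and $\grad_\theta Z_\beta$ exists and equals $\int_\cS\grad_\theta w_\beta\dd s$.

\medskip\noindent
\citet[Section~2.3]{litman2025} assumes both for every $\beta$, together with the Leibniz rule in $\beta$. The theorems below therefore contain the original ones.

We use two textbook results \citep[Theorems~2.37 and~3.35]{folland1999}. The first is the Fubini--Tonelli theorem: on a product of $\sigma$-finite spaces, a measurable function may be integrated in either order if one iterated integral of its absolute value is finite. Our space $\cS$ is $\sigma$-finite because $w_0$ is positive and integrable. The second is the fundamental theorem of calculus: a function on $[0,1]$ is absolutely continuous exactly when it is an indefinite integral of an integrable function, which is then its derivative almost everywhere.

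\section{Exact Gradients from the Two Endpoints}\label{sec:gradients}

We begin with the contrast formula and its classical proof.

\begin{theorem}[Contrast Formula]\label{thm:contrast}
Under \textup{(R1)} and \textup{(R2)},
\begin{align}
\grad_\theta J(\theta)=\E_1[\grad_\theta E]-\E_0[\grad_\theta E].
\end{align}
\end{theorem}

\begin{proof}
Since $\grad_\theta w_\beta=-g\,w_\beta/T$, condition (R2) gives $\grad_\theta A=-T\,\grad_\theta Z_\beta/Z_\beta=\E_\beta[g]$ for $\beta=0,1$. Subtract.
\end{proof}

\begin{remark}[Role of the Hypothesis]
The identity $\grad_\theta A=\E_\beta[g]$ is (R2) multiplied by $-T/Z_\beta$, so we see nothing left to shorten in this step. No further derivative in $\theta$ is taken in this section.
\end{remark}

To pass from the endpoints to the path between them, we need one lemma.

\begin{lemma}[Endpoints Control the Path]\label{lem:path}
If $hw_0$ and $hw_1$ are integrable, then $N_h$ is absolutely continuous on $[0,1]$, and $N_h'=-N_{\ell h}/T$ almost everywhere.
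\end{lemma}

\begin{proof}
For each $s$, the derivative $\partial_\beta w_\beta=-\ell\,w_\beta/T$ keeps one sign as $\beta$ varies. Hence $w_\beta\le w_0+w_1$, so $N_h$ is defined on $[0,1]$, and
\begin{align}\label{eq:key}
\int_\cS\int_0^1|h\,\partial_\beta w_\beta|\dd\beta\dd s=\int_\cS|h|\,|w_1-w_0|\dd s<\infty.
\end{align}
By Fubini's theorem, for every $b\in[0,1]$,
\[
N_h(b)-N_h(0)=\int_\cS\int_0^b h\,\partial_\beta w_\beta\dd\beta\dd s=-\frac1T\int_0^b N_{\ell h}(\beta)\dd\beta.\qedhere
\]
\end{proof}

\begin{theorem}[Covariance Formula]\label{thm:covariance}
Under \textup{(R1)} and \textup{(R2)},
\begin{align}
\grad_\theta J(\theta)=-\frac1T\int_0^1\Cov_\beta[\ell,\grad_\theta E]\dd\beta,
\end{align}
and the integral converges absolutely.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:path} applies to $h=1$ by (R1) and to $h=g$ by (R2). Being continuous and positive on $[0,1]$, the function $N_1$ is bounded away from zero. So the quotient $\E_\beta[g]=N_g/N_1$ is absolutely continuous, and almost everywhere
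\begin{align}\label{eq:response}
\frac{\mathrm d}{\mathrm d\beta}\E_\beta[g]=-\frac1T\left(\frac{N_{\ell g}}{N_1}-\frac{N_\ell\,N_g}{N_1^2}\right)=-\frac1T\Cov_\beta[\ell,g].
\end{align}
This derivative is therefore integrable, with integral $\E_1[g]-\E_0[g]$. By Theorem~\ref{thm:contrast}, that is $\grad_\theta J(\theta)$.
\end{proof}

\begin{remark}[Existence of the Covariance]
The covariance exists at every $\beta\in(0,1)$. Indeed, for $h=1$ or $h=g$, \eqref{eq:key} provides $a<\beta<b$ with $\ell h\,w_a$ and $\ell h\,w_b$ integrable, and $w_\beta\le w_a+w_b$. It need not exist at an endpoint. For instance, if $w_0(s)=s^{-2}$ and $\ell(s)=s$ on $[1,\infty)$, then $Z_0$ and $Z_1$ are finite but the expected loss in the free phase is infinite.
\end{remark}

\begin{remark}[Arbitrary Nudges]
No sign was imposed on $\ell$. Replacing $\ell$ by $b\ell$ gives both formulas for $A(\theta,b)-A(\theta,0)$, for any real $b$, provided (R1) and (R2) hold at $0$ and $b$.
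\end{remark}

\section{Connection to Earlier Proofs}\label{sec:comparison}

We now list the steps that the proof of Theorem~\ref{thm:covariance} does without.

\paragraph{Differentiating in the Parameters.} The proof of \citet{litman2025} exchanges a derivative with an integral in four places:
\begin{enumerate}
\item $\partial_\beta$ with $\int_\cS$ in $Z_\beta$, to obtain $J=\int_0^1\E_\beta[\ell]\dd\beta$;
\item $\grad_\theta$ with $\int_0^1$ in this expression for $J$;
\item $\grad_\theta$ with $\int_\cS$ in $\E_\beta[\ell]$;
\item $\grad_\theta$ with $\int_\cS$ in $Z_\beta$ at each intermediate $\beta$, to compute $\grad_\theta\log\rho_\beta$.
\end{enumerate}
All four are taken as hypotheses. In our proof the first is the case $h=1$ of Lemma~\ref{lem:path}. The other three are absent, as is the computation of $\grad_\theta\log\rho_\beta$. They cannot be implicit in our argument, because they can fail under our assumptions. Appendix~\ref{app:example} gives a model satisfying (R1) and (R2) in which $\grad_\theta Z_\beta$ exists for no $\beta\in(0,1)$, and $\grad_\theta\E_\beta[\ell]$ exists for at most one.

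\paragraph{Differentiating in the Nudge.} The closest earlier arguments are those of \citet{atchade2011} and \citet{massar2025}, and \eqref{eq:response} is their response identity. If every exchange of limits is granted, their calculation and ours coincide. The saving is in making it a proof for unbounded $\ell$ and $g$. The Leibniz rule asks for an integrable bound on $|\ell g|\,w_\beta$ that is uniform in $\beta$, and under (R1) and (R2) such a bound need not exist on $[0,1]$. One would construct it on compact subintervals, pass to the limit at both ends, and then argue separately that the resulting improper integral converges absolutely. Equation~\eqref{eq:key} replaces these three steps.

\paragraph{The Remaining Hypothesis.} The equality of the right-hand sides of Theorems~\ref{thm:contrast} and~\ref{thm:covariance} used only (R1) and the integrability of $gw_0$ and $gw_1$. The Leibniz rule serves only to identify their common value with $\grad_\theta J$. It cannot simply be dropped: in a variant of the same model, both right-hand sides exist and $J$ is not differentiable.

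\section{Conclusion}

The two gradient formulas of finite-nudge EP hold under the same assumptions, and those assumptions concern only the two phases that the contrastive rule samples. The contrast formula restates the Leibniz rule in these phases. The covariance formula then follows from the monotonicity of the weights, Fubini's theorem and the quotient rule.

\appendix

\section{A Model That Is Regular Only at the Endpoints}\label{app:example}

The example below backs the claims of Section~\ref{sec:comparison} and plays no part in the proof of the theorems. It is built from a kernel of the kind found in textbook counterexamples to the Leibniz rule.

Take $T=1$, $\Theta=\R$, and $\cS=\{0,1,2\}\times(0,1)$ with the product of counting and Lebesgue measure. Given $a=(a_0,a_1,a_2)\in(-1,1)^3$, define for $s=(k,y)$
\begin{align}
E(\theta,s)=-k\theta-\log\left(1+\frac{a_k\,\theta^2}{\theta^2+y^2}\right),\qquad \ell(s)=k\log2.
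\end{align}
The energy is smooth in $\theta$ for each $s$ and bounded in $s$ for each $\theta$, so (R1) holds. At $\theta=0$ the gradient $g=-k$ is bounded.

\begin{proposition}
At $\theta=0$ the following statements hold.
\begin{enumerate}
\item[\textup{(i)}] For $a=\frac14(-1,3,-2)$, condition \textup{(R2)} is satisfied and $J'(0)=3/7$. However, $Z_\beta$ is differentiable in $\theta$ for no $\beta\in(0,1)$, and $\E_\beta[\ell]$ is differentiable in $\theta$ for at most one $\beta\in[0,1]$.
\item[\textup{(ii)}] For $a=(\frac12,0,0)$, the objective $J$ is not differentiable.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $x=2^{-\beta}$, $z=xe^\theta$, $Q(z)=1+z+z^2$ and $P(z)=a_0+a_1z+a_2z^2$. Then $Z_\beta(\theta)=Q(z)+u(\theta)P(z)$, where $u(0)=0$ and, for $\theta\ne0$,
\begin{align}
u(\theta)=\int_0^1\frac{\theta^2}{\theta^2+y^2}\dd y=|\theta|\arctan\frac1{|\theta|}=\frac\pi2|\theta|+O(\theta^2).
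\end{align}
Consequently
\begin{align}\label{eq:kink}
Z_\beta(\theta)=Q(x)+xQ'(x)\,\theta+\frac\pi2P(x)\,|\theta|+O(\theta^2).
\end{align}
At $\theta=0$ we also have $\int_\cS\partial_\theta w_\beta\dd s=\sum_k kx^k=xQ'(x)$. So the Leibniz rule holds there if $P(x)=0$, and otherwise $Z_\beta$ is not differentiable.

In case (i), $P(x)=\frac14(1-x)(2x-1)$ vanishes exactly when $\beta=0$ or $\beta=1$. This proves (R2) and the claim about $Z_\beta$. Theorem~\ref{thm:contrast} gives $J'(0)=\E_0[k]-\E_1[k]=1-\frac47$. For the expected loss,
\begin{align}
\frac{\E_\beta[\ell]}{\log2}=z\,\frac{Q'(z)+uP'(z)}{Q(z)+uP(z)}=\frac{zQ'(z)}{Q(z)}+\frac\pi2\,x\,(P/Q)'(x)\,|\theta|+O(\theta^2).
\end{align}
The first term on the right is smooth in $\theta$, and $(P/Q)'(x)=(4-2x-5x^2)/(4Q(x)^2)$ has only one positive zero. This completes (i).

In case (ii), $P\equiv\frac12$. By \eqref{eq:kink}, the expansion of $J=\log Z_0-\log Z_1$ contains the term $\frac\pi4\left(\frac13-\frac47\right)|\theta|$, whose coefficient is nonzero.
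\end{proof}

\end{document}
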